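# A note on the paths of the mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which finite sequences with nonzero steps are mean shift iterates for some choice of samples, weights and bandwidths. Li, Hu and Wu refuted an inequality used in the convergence proof of Comaniciu and Meer. We show that the paths of Gaussian mean shift with a common bandwidth are exactly the sequences that violate this inequality on every stretch of two or more steps. For Gaussian and for compactly supported convex kernels, we also characterize the paths obtained when each sample has its own scalar or matrix bandwidth.

These results determine the worst-case number of steps of length at least $\varepsilon$ times the diameter of the samples and the starting point, over all data and bandwidths. For the Gaussian kernel with a common bandwidth, its order is $\varepsilon^{-2}/\log^2(1/\varepsilon)$ in the plane and $\varepsilon^{-2}$ in dimension $m\ge3$. With sample-dependent scalar bandwidths its order is $\varepsilon^{-m}$. With sample-dependent matrices it is unbounded for $m\ge2$.

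*Keywords:* Mean shift; Trajectory; Local structure; Cyclic monotonicity; Stopping rule

## 1. Introduction

The mean shift [1,2] climbs a kernel density estimate by repeated local averaging. Let $y_1,y_2,\dots\in\mathbb R^m$ be its iterates. Comaniciu and Meer [3] tried to derive their convergence from

$$\sum_{l=j}^{p}\|y_{l+1}-y_l\|^2\ \ge\ \|y_{p+1}-y_j\|^2. \tag{1}$$

Li, Hu and Wu [4] showed that (1) is false. For the Gaussian kernel, consecutive steps form an acute angle [3, Theorem 2], so for two steps the inequality points the other way. They went on to prove convergence when the estimate has finitely many critical points. Their proof covers an extended algorithm in which each sample carries its own weight and positive definite matrix. It includes the common bandwidth of [3] and the variable scalar bandwidth of [5].

Convergence has since been proved for analytic convex kernels [6], and for globally subanalytic ones with Lipschitz gradient [7]. The Epanechnikov iteration terminates [8], and the finiteness hypothesis of [4] is now known to hold for all Gaussian mixtures [9].

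Less is known about the shape of the path. Isotropic iterates stay in the convex hull of the data (see the survey [10]), the Gaussian estimate increases along each step [6], and the path has finite length under the hypotheses of [7]. Like the acute angle, these are only necessary conditions. The refutation in [4] therefore suggests two questions that, to our knowledge, have not been asked:

1. What is the complete list of constraints that should replace (1)? In other words, which sequences are mean shift paths?
2. Which new paths appear when each sample has its own scale, or its own matrix?

We show that a finite sequence with nonzero steps is a Gaussian path with a common bandwidth **if and only if**

$$\sum_{l=j}^{p}\|y_{l+1}-y_l\|^2\ <\ \|y_{p+1}-y_j\|^2\qquad\text{for all } j<p. \tag{2}$$

Thus the failure of (1) is the only constraint. For $m\ge2$, no other convex kernel obeys (2), even for two steps.

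For Gaussian and compactly supported convex kernels, individual scales give exactly the paths in which each iterate is strictly nearer to its predecessor than to any earlier iterate. Individual matrices give, among others, every path with no three points collinear. Throughout, the samples, weights and bandwidths may depend on the path.

**Example 1.** Take three unit steps in the plane, turning left twice through the same angle $\varphi\in[0^\circ,180^\circ)$. Then $\|y_4-y_1\|=|1+2\cos\varphi|$. By Corollary 1 below, this is a Gaussian mean shift path

- with a common bandwidth if and only if $\cos\varphi>(\sqrt3-1)/2$, that is, $\varphi<68.5\ldots^\circ$;
- with individual scales if and only if $\varphi<90^\circ$;
- with individual matrices if and only if $\varphi\ne120^\circ$.

In particular, acute angles are not sufficient for a common bandwidth.

Several of our tools are classical. The lower bounds on the estimate used in Section 3 come from the bound optimization and EM views of mean shift [4,11,12]. The Gaussian mean shift map with a common bandwidth is the gradient of a convex function, so the necessity of (2) is a form of Rockafellar's cyclic monotonicity [13]. Interpolating prescribed iterates to obtain worst cases is the idea of performance estimation [14]. That method has been applied to the difference-of-convex algorithm, for which $O(\varepsilon^{-2})$ iteration bounds in terms of the objective gap are known [15]. Here the interpolant must be a finite kernel sum in a fixed dimension. The geometry in Section 4 is related to the inverse Hölder arcs of Besicovitch and Schoenberg [16] and to the grid numberings of Mitchison and Durbin [17]. We prove the estimates we need directly.

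Section 2 fixes the notation and Section 3 characterizes the paths. Section 4 derives sharp bounds on the number of long steps, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A *kernel* is a convex nonincreasing function $k:[0,\infty)\to[0,\infty)$ with $k(0)>0$, $k(t)\to0$ as $t\to\infty$, and a finite right derivative at $0$. We write $g$ for minus its right derivative. The *Gaussian* kernel is $k(t)=e^{-t}$. A *compactly supported* kernel is always scaled so that it vanishes exactly on $[1,\infty)$.

The function $g$ is nonnegative, nonincreasing and right-continuous, and $k(t)\ge k(s)+g(s)(s-t)$. For a compactly supported kernel, $g(t)>0$ if and only if $t<1$. The Epanechnikov and biweight kernels are of this kind.

A *system* consists of finitely many samples $x_i\in\mathbb R^m$, weights $w_i>0$ and symmetric positive definite matrices $H_i$. Put $\|x\|_H^2=x^THx$ and $q_i(x)=\|x-x_i\|_{H_i}^2$. As in [4], define

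$$\hat f(x)=\sum_i w_i\,k(q_i(x)),\qquad L_i(y)=w_i\,g(q_i(y))\,H_i,\qquad L(y)=\sum_iL_i(y). \tag{3}$$

The matrix $L(y)$ is either zero or positive definite. The mean shift map is

$$M(y)=L(y)^{-1}\sum_iL_i(y)\,x_i\quad\text{if }L(y)\ne0,\qquad M(y)=y\quad\text{otherwise}. \tag{4}$$

Normalizing constants are absorbed into the $w_i$. Multiplying all weights by one factor does not change $M$.

Suppose $L(y)\neq0$. Let $\lambda_i$ be a common positive multiple of $w_ig(q_i(y))$, and let $B=\sum_i\lambda_iH_i$. The quadratic $\sum_i\lambda_iq_i$ has quadratic part $B$ and minimizer $M(y)$. Hence, for every $x$,

$$\sum_i\lambda_i\big(q_i(y)-q_i(x)\big)=\|y-M(y)\|_B^2-\|x-M(y)\|_B^2. \tag{5}$$

**Definition 2.** A *path* is a sequence $y_1,\dots,y_{N+1}$ whose steps $d_j=y_{j+1}-y_j$ are all nonzero. A system *generates* the path if $M(y_j)=y_{j+1}$ for $1\le j\le N$. For a set $\mathcal S$ of positive definite matrices, a system is *of type* $\mathcal S$ if there is one $h>0$ with $h^2H_i\in\mathcal S$ for all $i$.

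**Remark 1.** The three local structures compared in [4, Remark 2] are the *common* bandwidth $\mathcal S=\{I\}$, the *scalar* bandwidths $\mathcal S=\{aI:a>0\}$, and *arbitrary* matrices. Diagonal matrices, and matrices whose spectrum lies in a given interval, also form convex sets $\mathcal S$.

## 3. Paths

**Theorem 1.** *Let $k$ be Gaussian and let $\mathcal S$ be a nonempty convex set of positive definite matrices. A path is generated by a system of type $\mathcal S$ if and only if there are $A_1,\dots,A_N\in\mathcal S$ with*

$$\sum_{l=j}^{p}\|d_l\|_{A_l}^2<\|y_{p+1}-y_j\|_{A_p}^2,\qquad 1\le j<p\le N. \tag{6}$$

*In that case, for every $\eta>0$, one can use $N$ samples with $\|x_p-y_{p+1}\|\le\eta$.*

**Theorem 2.** *Let $\mathcal C$ be a nonempty convex cone of positive definite matrices. Consider the condition*

$$\text{for each }p\text{ there is }A_p\in\mathcal C\text{ with }\ \|d_p\|_{A_p}<\|y_{p+1}-y_j\|_{A_p}\ \text{ for all }j<p. \tag{7}$$

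*(a) For every kernel, a path generated by a system of type $\mathcal C$ satisfies (7).*

*(b) Let $k$ be Gaussian or compactly supported, and let $\eta>0$. Every path satisfying (7) is generated by a system of type $\mathcal C$ with $N$ samples and $\|x_p-y_{p+1}\|\le\eta$.*

*(c) Let $k$ be compactly supported. Every path in $\mathbb R^m$ satisfying (7) with scalar matrices is generated, as a path in $\mathbb R^m\times\{0\}\subset\mathbb R^{m+1}$, by a system with a common bandwidth.*

**Corollary 1.** *(i) For the Gaussian kernel, a path is generated with a common bandwidth if and only if (2) holds.*

*(ii) For a Gaussian or compactly supported kernel, a path is generated with scalar bandwidths if and only if*

$$\|y_{p+1}-y_p\|<\|y_{p+1}-y_j\|\qquad\text{for all }j<p. \tag{8}$$

*(iii) For the same kernels, a path is generated with arbitrary matrices if and only if no $y_j$ with $j<p$ lies on the closed segment from $y_p$ to $2y_{p+1}-y_p$.*

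**Theorem 3.** *Let $m\ge2$ and let $k$ be a kernel not of the form $ce^{-bt}$. Then a system with a common bandwidth and at most four samples generates a two-step path in which $d_2$ is a negative multiple of $d_1$.*

We make two comments before the proofs.

**Remark 2.** Condition (7) says that some ellipsoid of admissible shape, centered at the new iterate and passing through the current one, excludes all earlier iterates. Conditions (6) and (7) are linear in the unknown matrices, so each is a convex feasibility problem.

**Remark 3.** In Corollary 1(i), equal weights suffice if samples may be repeated. The characterization therefore applies to the original algorithm of [3]. This is shown at the end of the proof of Theorem 1.

**Proof of Theorem 1.** *Necessity.* Put

$$F=\log\hat f,\qquad \pi_i(y)=\frac{w_ie^{-q_i(y)}}{\hat f(y)},\qquad B_l=\sum_i\pi_i(y_l)H_i .$$

Then $A_l=h^2B_l$ belongs to $\mathcal S$ by convexity. Let

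$$\Delta(y,x)=\sum_i\pi_i(y)\log\frac{\pi_i(y)}{\pi_i(x)}.$$

This Kullback–Leibler divergence is nonnegative, and it vanishes only if $\pi(y)=\pi(x)$. By (5),

$$\Delta(y_l,x)=F(x)-F(y_l)+\|x-y_{l+1}\|_{B_l}^2-\|d_l\|_{B_l}^2 .$$

Add these identities around the cycle $y_j,y_{j+1},\dots,y_p,y_j$. The values of $F$ cancel, leaving

$$\|y_{p+1}-y_j\|_{B_p}^2-\sum_{l=j}^p\|d_l\|_{B_l}^2=\sum_{l=j}^{p-1}\Delta(y_l,y_{l+1})+\Delta(y_p,y_j). \tag{9}$$

The point $M(y)$ depends on $y$ only through $\pi(y)$. So $\Delta(y_j,y_{j+1})=0$ would give $y_{j+1}=y_{j+2}$, which is excluded. The right side of (9) is therefore positive, and (6) follows.

*Sufficiency.* Let $\sigma>0$ be the smallest difference between the two sides of (6), with $\sigma=1$ if $N=1$. Put $\tau=\sigma/N$ and

$$b_i=i\tau+\sum_{l\le i}\|d_l\|_{A_l}^2,\qquad S_{ij}=b_i-\|y_j-y_{i+1}\|_{A_i}^2\qquad(1\le i,j\le N).$$

With $b_0=0$, we have $S_{jj}=b_{j-1}+\tau$. If $i<j$, then $S_{ij}\le b_{j-1}=S_{jj}-\tau$. If $i>j$, then (6) gives

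$$S_{ij}\le b_{j-1}+(i-j+1)\tau-\sigma\le S_{jj}-\tau .$$

Let $X$ be the set of tuples $(x_1,\dots,x_N)$ with $\|x_i-y_{i+1}\|\le\eta$ for all $i$. After decreasing $\eta$, continuity gives, throughout $X$,

$$b_i-\|y_j-x_i\|_{A_i}^2\le b_j-\|y_j-x_j\|_{A_j}^2-\tau/2\qquad(i\ne j).$$

Take $H_i=A_i/h^2$ and $w_i=e^{b_i/h^2}$. Then $\pi_i(y_j)\le e^{-\tau/(2h^2)}$ for $i\ne j$. Hence

$$M(y_j)-x_j=\Big(\sum_i\pi_i(y_j)A_i\Big)^{-1}\sum_{i\ne j}\pi_i(y_j)A_i(x_i-x_j)$$

tends to $0$ as $h\to0$, uniformly on $X$. Fix $h$ so that its norm is at most $\eta$ for all $j$. The continuous map

$$(x_j)_j\longmapsto\big(y_{j+1}-M(y_j)+x_j\big)_j$$

then sends the compact convex set $X$ into itself. By Brouwer's theorem it has a fixed point, and there $M(y_j)=y_{j+1}$ for all $j$.

Finally, $w_i\ge1$. Replacing $w_i$ by the integer $\lceil w_i\rceil$ therefore changes the bound on $\pi_i(y_j)$ by at most a factor of $2$, and the argument still works. This proves Remark 3. ∎

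**Proof of Theorem 2.** (a) Since $d_p\ne0$, the matrix $A_p=L(y_p)$ is nonzero and belongs to $\mathcal C$. Convexity of $k$ and (5) give

$$\hat f(x)-\hat f(y_p)\ge\|d_p\|_{A_p}^2-\|x-y_{p+1}\|_{A_p}^2 .$$

Taking $x=y_{p+1}$ shows that $\hat f$ increases strictly along the path. For $x=y_j$ with $j<p$ the left side is thus negative, which gives (7).

(b) Let $k$ be Gaussian. Multiply $A_2,A_3,\dots$ in turn by factors so large that

$$\|y_{p+1}-y_j\|_{A_p}^2-\|d_p\|_{A_p}^2>\sum_{l<p}\|d_l\|_{A_l}^2\qquad(j<p).$$

Then (6) holds, and Theorem 1 applies with $\mathcal S=\mathcal C$.

Now let $k$ be compactly supported. Choose a positive multiple $H_p$ of $A_p$ with

$$\|d_p\|_{H_p}<1<\|y_{p+1}-y_j\|_{H_p}\qquad(j<p). \tag{10}$$

Suppose that $x_i$ and $w_i$ have been chosen for $i<p$. Put

$$u=\sum_{i<p}L_i(y_p)(x_i-y_{p+1}),\qquad x_p=y_{p+1}-tH_p^{-1}u .$$

Take $t>0$ so small that $\|x_p-y_{p+1}\|\le\eta$ and $q_p(y_p)<1<q_p(y_j)$ for all $j<p$. Set $w_p=1/\big(t\,g(q_p(y_p))\big)$. Then $L_p(y_p)=H_p/t$, so $L_p(y_p)(x_p-y_{p+1})=-u$.

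Every later sample has $L_i(y_p)=0$. Consequently $L(y_p)\ne0$ and $\sum_iL_i(y_p)(x_i-y_{p+1})=0$. This says that $M(y_p)=y_{p+1}$.

(c) Choose radii $r_p$ with $\|d_p\|<r_p<\|y_{p+1}-y_j\|$ for $j<p$, and choose $h>\max_p r_p$. Use the pairs of samples $\big(x_p,\pm\sqrt{h^2-r_p^2}\big)$, each with weight $w_p/2$ and matrix $I/h^2$. At a point $(y,0)$, such a pair acts as a single sample $x_p$ with

$$L_p(y)=w_p\,g\!\left(1+\frac{\|y-x_p\|^2-r_p^2}{h^2}\right)\frac{I}{h^2}.$$

This is nonzero exactly when $\|y-x_p\|<r_p$. The recursion in (b) applies again, with $x_p=y_{p+1}-tu$ and with $w_p$ chosen so that $L_p(y_p)=I/t$. ∎

**Proof of Corollary 1.** Parts (i) and (ii) are special cases of Theorems 1 and 2.

For (iii), the segment consists of the points $y_{p+1}+td_p$ with $|t|\le1$. An earlier iterate on it violates (7) for every $A_p$. Suppose there is none, and let $P$ be the orthogonal projection onto the span of $d_p$. Take $A_p=P+s(I-P)$. Earlier iterates on the line through $y_p$ and $y_{p+1}$ have $|t|>1$ and satisfy (7). All other earlier iterates satisfy (7) once $s$ is large. ∎

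**Proof of Theorem 3.** We work in a coordinate plane with $h=1$ and $y_1=(0,0)$. The systems below are symmetric about the first axis, so the iterates stay on that axis.

Suppose that $k$ is compactly supported. Take the samples $(0.8,0)$ and $(0.6,\pm0.9)$ with equal weights. Only the first lies within distance $1$ of $y_1$, so $y_2=(0.8,0)$. All three lie within distance $1$ of $y_2$, so $y_3$ is strictly to the left of $y_2$.

Otherwise $g>0$ everywhere. If $g(s)/g(s+t)$ were independent of $s$ for every $t>0$, then $\log(g/g(0))$ would be additive and monotone, hence linear. The kernel would then be $ce^{-bt}$. So there are $s,s'\ge0$ and $v>0$ with

$$\frac{g(s)}{g(s+v^2)}<\frac{g(s')}{g(s'+v^2)}.$$

For small $a>0$, take the samples

$$\big(v+a,\ \pm\sqrt s\big)\qquad\text{and}\qquad\big(v-a,\ \pm\sqrt{s'+2va-a^2}\big),$$

with weights $1/g(s+(v+a)^2)$ and $1/g(s'+v^2)$, respectively. At $y_1$ all four coefficients $w_ig(q_i)$ equal $1$, so $y_2=(v,0)$. At $y_2$ the coefficients of the two pairs are

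$$\frac{g(s+a^2)}{g(s+(v+a)^2)}\qquad\text{and}\qquad\frac{g(s'+2va)}{g(s'+v^2)}.$$

By right-continuity, the second is larger when $a$ is small. Hence $y_3$ is strictly to the left of $y_2$. ∎

The characterization also shows that the argument of [3] cannot be rescued by a better inequality of the same kind.

**Corollary 2.** *There is a bounded, nonconvergent sequence in $\mathbb R^2$ each of whose finite initial segments is generated by some Gaussian system with a common bandwidth.*

A condition on finitely many iterates that is valid for all data and bandwidths must hold along this sequence. Such conditions alone therefore cannot imply convergence. The system depends on the segment, so there is no conflict with [6].

**Proof.** Let $\gamma(\theta)=(1+1/\theta)(\cos\theta,\sin\theta)$. Put $\theta_1=10$, $\theta_{l+1}=\theta_l+\theta_l^{-7}$ and $y_l=\gamma(\theta_l)$. Since $\theta_l\to\infty$ with increments tending to zero, the sequence accumulates on the whole unit circle. We check (2).

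If $\theta_{p+1}-\theta_j\le1$, any two tangents of this arc make an angle of at most $1.02<\pi/2$. The steps $d_j,\dots,d_p$ then have pairwise positive inner products, and (2) follows.

Otherwise, comparing radii gives $\|y_{p+1}-y_j\|\ge1/(2\theta_j^2)$. Since $\|\gamma'\|\le2$,

$$\sum_{l\ge j}\|d_l\|^2\le4\sum_{l\ge j}\theta_l^{-7}(\theta_{l+1}-\theta_l)\le8\int_{\theta_j}^\infty\theta^{-7}\,d\theta=\tfrac43\theta_j^{-6}<\tfrac14\theta_j^{-4}.$$

Again (2) holds. ∎

## 4. The number of long steps

In practice the iteration is stopped when a step falls below a tolerance. For a system and a starting point, let $D>0$ be the diameter of the set consisting of $y_1$ and the samples. Call a step *long* if $\|d_j\|\ge\varepsilon D$.

Fix the kernel, the dimension and the local structure. Let $T(\varepsilon)$ be the supremum of the number of long steps over all systems and starting points. In particular, the sample size, the weights and the bandwidths are unrestricted.

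**Theorem 4.** *As $\varepsilon\to0$, the order of $T(\varepsilon)$ is given by the following table, with constants depending only on $m$.*

| Kernel | Local structure | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|---|
| Gaussian | common | $\varepsilon^{-1}$ | $\varepsilon^{-2}/\log^2(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| Gaussian | scalar | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-m}$ |
| compactly supported | common or scalar | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-m}$ |
| either | arbitrary | $\varepsilon^{-1}$ | $\infty$ | $\infty$ |

**Remark 4.** In each lower-bound construction, all steps of the constructed path are long. The table therefore also gives the worst-case number of iterations before the first short step.

### 4.1. Upper bounds

The planar case rests on the following lemma. Volume comparison alone would give only $c\sqrt N$.

**Lemma 1.** *Let $z_1,\dots,z_N\in\mathbb R^2$, with $N\ge2$, satisfy $\|z_r-z_s\|^2\ge|r-s|$ for all $r,s$. Then their diameter $R$ is at least $c\sqrt N\log N$, where $c>0$ is an absolute constant.*

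**Proof.** Write $|U|$ for area and put $\delta(x)=\min_r\|x-z_r\|$. A *block of level* $\ell\ge0$ is a set $J=\{a4^\ell+1,\dots,(a+1)4^\ell\}\subset\{1,\dots,N\}$, where $a$ is an integer. For such a block define

$$v_J(x)=\min_r\Big(\|x-z_r\|^2+\tfrac14\operatorname{dist}(r,J)\Big),\qquad U_J=\{v_J<4^\ell/2\},\qquad V_J=\{v_J<4^\ell\}.$$

The function $v_J$ is locally Lipschitz, and its strict sublevel sets are finite unions of open discs. For a point $x$, let $r'$ be the index of a nearest point $z_{r'}$, and let $r$ attain the minimum in $v_J(x)$.

*Step 1: a gradient bound.* Comparing the indices $r$ and $r'$ gives

$$\|x-z_r\|^2\le\delta^2+\tfrac14|r-r'|\le\delta^2+\tfrac14\|z_r-z_{r'}\|^2\le\tfrac32\delta^2+\tfrac12\|x-z_r\|^2 .$$

Hence $\|\nabla v_J\|=2\|x-z_r\|\le4\delta$ almost everywhere.

*Step 2: isoperimetry.* For $t\ge4^\ell/2$, the level set $\{v_J=t\}$ contains the boundary of $\{v_J<t\}\supset U_J$. By the isoperimetric inequality, its length is at least $2\sqrt{\pi|U_J|}$. The coarea formula and Step 1 give

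$$4\int_{V_J}\delta\ \ge\ \int_{V_J}\|\nabla v_J\|=\int_0^{4^\ell}\operatorname{length}\{v_J=t\}\,dt\ \ge\ 4^\ell\sqrt{|U_J|}. \tag{11}$$

*Step 3: bounded overlap.* If $x\in V_J$, then $\delta(x)\le\|x-z_r\|<2^\ell$ and $\operatorname{dist}(r,J)<4\cdot4^\ell$. Also $|r-r'|\le\|z_r-z_{r'}\|^2<4\cdot4^\ell$. Thus $\operatorname{dist}(r',J)<8\cdot4^\ell$. Since $r'$ depends only on $x$, the point $x$ lies in at most $17$ sets $V_J$ of level $\ell$.

Let $J^*$ be a block of level $K$. If $J\subset J^*$ has level $\ell<K$, then $v_{J^*}\le v_J$, so $V_J\subset U_{J^*}$. Summing a geometric series over the levels with $2^\ell>\delta(x)$, we obtain

$$\sum_{\ell<K}\ \sum_{\substack{J\subset J^*\\ \text{level }\ell}}2^{-\ell}\delta(x)\,\mathbf 1_{V_J}(x)\ \le\ 34\cdot\mathbf 1_{U_{J^*}}(x). \tag{12}$$

*Step 4: a recursion.* Let $\alpha_\ell$ be the minimum of $|U_J|/4^\ell$ over the blocks of level $\ell$. Then $\alpha_0\ge\pi/2$. The block $J^*$ contains $4^{K-\ell}$ blocks of level $\ell$. Integrating (12) and using (11) therefore gives

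$$\alpha_K\ge c_0\sum_{\ell<K}\sqrt{\alpha_\ell},\qquad c_0=\tfrac1{136}.$$

It follows by induction that $\sqrt{\alpha_K}\ge c_0(K+1)/4$. Indeed, for $K\ge1$ the induction hypothesis yields

$$\alpha_K\ge \frac{c_0^2K(K+1)}8\ge \frac{c_0^2(K+1)^2}{16}.$$

Now take $K=\lfloor\log_4N\rfloor$. Since $R^2\ge N-1$, we have $2^K\le\sqrt N\le2R$. So $U_{J^*}$ lies in the disc of radius $3R$ about $z_1$, and

$$9\pi R^2\ge4^K\alpha_K\ge\frac{N}{4}\cdot\frac{c_0^2}{16}(\log_4N)^2. \qquad ∎$$

**Proof of the upper bounds in Theorem 4.** With common or scalar bandwidths, all iterates lie in the convex hull of $y_1$ and the samples. After a zero step the sequence is constant, so the nonzero steps form a path.

Let $j_1<\dots<j_N$ be indices of long steps, and put $z_r=y_{j_r+1}/(\varepsilon D)$. These points have diameter at most $1/\varepsilon$. For every kernel, Theorem 2(a) gives (8), so $\|z_r-z_s\|\ge1$ for $r\ne s$. Comparing volumes gives $N\le(1+2/\varepsilon)^m$. This covers the second and third rows. It also covers the column $m=1$, where every matrix is scalar.

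For the Gaussian kernel with a common bandwidth, (2) gives $\|z_r-z_s\|^2\ge|r-s|$. Hence $N\le1+\varepsilon^{-2}$ in every dimension. In the plane, Lemma 1 gives $N\log^2N\le C\varepsilon^{-2}$. Either $N\le1/\varepsilon$ or $\log N\ge\log(1/\varepsilon)$. In both cases $N=O\big(\varepsilon^{-2}/\log^2(1/\varepsilon)\big)$. ∎

### 4.2. Lower bounds

By Section 3, it suffices to construct suitable paths. For the first row we use Peano's curve with gaps between its cells.

**Lemma 2.** *Let $m\in\{2,3\}$ and $\ell\ge1$. There is a path in $\mathbb R^m$ that satisfies (2) and has at least $3^{m\ell}-1$ steps, all of length at least $1$. Its diameter is $O(\ell\,3^\ell)$ if $m=2$, and $O(3^{3\ell/2})$ if $m=3$.*

**Proof.** *Step 1: a lattice walk.* We construct walks $\gamma_\ell$ in $\mathbb Z^m\cap[0,s_\ell]^m$ with $N_\ell$ unit steps, running from the origin to the opposite corner. The walk $\gamma_0$ is a single point, so $s_0=N_0=0$.

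Put $\rho_\ell=\lceil3^{m\ell/2}\rceil$. Arrange $3^m$ cubes $Q_a$ of side $s_\ell$, indexed by $a\in\{0,1,2\}^m$, in a regular array with gaps of width $\rho_\ell$. Visit them in the usual back-and-forth order from $(0,\dots,0)$ to $(2,\dots,2)$. Each move in this order has the form

$$a\to a+\sigma_i(a)e_i,\qquad \sigma_i(a)=(-1)^{\sum_{l\ne i}a_l}.$$

In $Q_a$ place a copy of $\gamma_\ell$, reflected in each coordinate $i$ for which $\sigma_i(a)=-1$. A move in direction $i$ preserves $\sigma_i$ and reverses the other signs. Hence the end of one copy faces the start of the next across a gap. Join them by a straight *connector* of $\rho_\ell$ unit steps. This defines $\gamma_{\ell+1}$, with

$$s_{\ell+1}=3s_\ell+2\rho_\ell,\qquad N_{\ell+1}=3^mN_\ell+(3^m-1)\rho_\ell .$$

Since $1\le\rho_\ell\le2\cdot3^{m\ell/2}$, these recursions give $3^{m\ell}-1\le N_\ell\le3\cdot3^{m\ell}$. In particular, $N_{\ell+1}\le81\rho_\ell^2$. They also give $s_\ell=2\ell\,3^{\ell-1}$ for $m=2$, and $s_\ell=O(3^{3\ell/2})$ for $m=3$.

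*Step 2: separation.* We claim that, for all integer times $t,t'$,

$$\|\gamma_\ell(t)-\gamma_\ell(t')\|^2\ge|t-t'|/81. \tag{13}$$

Assume this for $\gamma_\ell$, and take two points $z,z'$ of $\gamma_{\ell+1}$. Label the copy in $Q_a$ by $\{a\}$. Label each connector by the pair of indices that it joins.

Suppose that the pieces containing $z$ and $z'$ have disjoint labels. Labels are vertices or edges of the grid, so their ranges are disjoint in some coordinate. Then $\|z-z'\|^2\ge\rho_\ell^2\ge N_{\ell+1}/81$, as required.

Otherwise both points lie on one copy, in $Q_a$ say, or on its connectors. If they lie on the same connector, (13) is immediate. If not, let $e$ be the endpoint in $Q_a$ of the connector containing $z$, or let $e=z$ if $z\in Q_a$. Define $e'$ likewise.

The connectors leave $Q_a$ along outward normals, and these are orthogonal or opposite. So $z-e$, $e-e'$ and $e'-z'$ have pairwise nonnegative inner products, and

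$$\|z-z'\|^2\ge\|z-e\|^2+\|e-e'\|^2+\|e'-z'\|^2 .$$

The first and last terms are squares of integer numbers of steps. The middle term is controlled by the induction hypothesis. This proves (13), which also shows that the walk never revisits a point.

*Step 3: removing the constant.* Dilate $\gamma_\ell$ by the factor $250$, and traverse the result in unit steps, obtaining a walk $\Gamma$. We compare $\|\Gamma(t)-\Gamma(t')\|^2$ with $|t-t'|$ when $|t-t'|\ge2$.

- If the points lie on one dilated edge, or on two consecutive collinear edges, the squared distance is $|t-t'|^2>|t-t'|$.
- If they lie on consecutive perpendicular edges, at distances $a$ and $b$ from the corner, it is $a^2+b^2\ge a+b$. Equality holds only for $a=b=1$.
- If they lie on nonconsecutive edges, the distance between these edges is attained at two endpoints. Let $\nu\ge1$ be the time difference of these endpoints in $\gamma_\ell$. By (13), the squared distance is at least $250^2\nu/81>750\nu\ge250(\nu+2)\ge|t-t'|$.

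Now delete every point at which $\Gamma$ turns. Each deletion replaces two unit steps by one step of length $\sqrt2$. So the sum of squared steps between any two remaining points is still $|t-t'|$. The pairs that gave equality have become consecutive, and therefore (2) holds.

The resulting path has at least $N_\ell$ steps and diameter at most $250\sqrt m\,s_\ell$. ∎

**Proof of the lower bounds in Theorem 4.** Suppose that a path has steps of length at least $1$ and diameter $R$. If it is generated by samples within distance $1$ of its points, then $D\le R+2$. All its steps are then long, provided that $R+2\le1/\varepsilon$.

*First row.* For $m=1$, use the path $0,1,\dots,N$. For $m=2,3$, apply Theorem 1 to the path of Lemma 2, taking the largest $\ell$ for which the diameter bound satisfies $R+2\le1/\varepsilon$. For $m=2$ this gives $\ell\,3^\ell\asymp1/\varepsilon$, so $9^\ell\asymp\varepsilon^{-2}/\log^2(1/\varepsilon)$. For $m=3$ it gives $27^\ell\asymp\varepsilon^{-2}$. For $m>3$, use a three-dimensional subspace.

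*Second and third rows.* Take a Hamiltonian path of the grid $\{0,\dots,s-1\}^m$, dilate it by $2$, and insert the midpoints of its edges. The result has $2(s^m-1)$ unit steps and diameter at most $2s\sqrt m$.

Two of its points at distance $1$ must be a midpoint and an endpoint of the same edge. So nonconsecutive points are at distance at least $\sqrt2$. Thus (8) holds, and Theorem 2(b) applies. For a compactly supported kernel, (10) holds with $H_p=I/1.2^2$ for all $p$, so that construction uses a common bandwidth. Taking $s\asymp1/\varepsilon$ gives the order $\varepsilon^{-m}$.

*Last row.* The case $m=1$ has been covered. Let $m\ge2$ and $\varepsilon<1$. Choose any number of points, alternately within $\eta$ of $0$ and of $e_1$, with no three collinear. By Corollary 1(iii) and Theorem 2(b), this path is generated by a system with $D\le1+4\eta$. Its steps have length at least $1-2\eta$, so all of them are long when $\eta$ is small. ∎

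## 5. Conclusion and discussions

The strict reverse of inequality (1) describes the finite paths of Gaussian mean shift with a common bandwidth completely. For $m\ge2$, it also distinguishes the Gaussian from every other convex kernel.

For Gaussian and compactly supported kernels, sample-dependent scales leave only the nearest-predecessor condition (8). Sample-dependent matrices leave only a condition on collinear points. For the Gaussian kernel in dimension $m\ge3$, the worst-case number of long steps accordingly grows from order $\varepsilon^{-2}$ to order $\varepsilon^{-m}$, and then becomes unbounded. This last fact holds even though every individual Gaussian run converges, by [4] and [9].

These are worst-case statements. The constructions use a sample size that grows with the path, and their weights or multiplicities may differ enormously. They do not predict the behavior on typical data.

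Two cases remain open. For non-Gaussian kernels of unbounded support, we have proved that (7) is necessary, but not that it is sufficient. For compactly supported kernels with a common bandwidth, the converse in Theorem 2(c) uses one extra dimension, and we do not know the exact class of paths in the original dimension.
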